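# The Price of Learning to Relax: Dimension and Conditioning in the Online Tuning of Linear Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm can tune the relaxation parameter of symmetric successive over-relaxation (SSOR) across a sequence of linear systems while observing only iteration counts. For $T$ systems of dimension $n$ and condition number $\kappa$ with Gaussian right-hand sides, Khodak et al. (2024) bound the regret by $\tilde O((n\kappa)^{1/6}T^{2/3})$, which is vacuous until $T\approx\sqrt{n\kappa}$. Can this dependence on the size and conditioning of the systems be removed? We prove that it cannot. Whenever $\kappa$, $T$ and the precision are at most polynomial in $n$, and $\kappa$ is at least polylogarithmic, every learner has regret
$$\tilde\Omega\big(\min\{T,\ (n\kappa)^{1/4}\sqrt T\}\big),$$
even on tridiagonal systems that are solved in $O(\log n)$ iterations at every candidate parameter. Both exponents $1/6$ are therefore optimal for a $T^{2/3}$ bound. We also give a learner that attains our lower bound up to logarithmic factors. It requires a slightly wider truncation of the Gaussian and residuals that stay below the tolerance once they reach it, and the lower bound holds under both conditions. In that setting we thus determine the minimax regret jointly in $n$, $\kappa$ and $T$.

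## 1 Introduction

A numerical simulation may solve thousands of related linear systems, and the time each takes depends on solver parameters that are costly to optimize directly. Khodak, Chow, Balcan and Talwalkar (2024) proposed choosing these parameters with a bandit algorithm that treats the solver as a black box and learns from its iteration counts. Bandit tuners have since been built for preconditioned conjugate gradient (Khodak et al., 2025) and algebraic multigrid (He et al., 2026).

The theory behind this approach offers two kinds of guarantee. The first is independent of the dimension, but competes only with an upper bound on the cost. The second competes with the true expected cost of SSOR on random right-hand sides. It rests on a Lipschitz constant of order $\sqrt{n\kappa}$, so it takes effect only after that many systems have been solved. For $n=10^6$ and $\kappa=10^4$ this is $10^5$ systems, longer than many simulations. Khodak et al. single out these factors, and the dimension above all, as the part of their analysis most in need of improvement.

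There is reason to expect an improvement. Only one scalar is being learned, and polylogarithmically many sample systems suffice to learn it offline (Khodak et al., 2024, Appendix A.1). We show that the online problem is nevertheless as hard as their bound suggests.

### 1.1 Core contributions

Our main result is a lower bound in the semi-stochastic model of Khodak et al., with no change to the solver, the feedback or the distribution of the right-hand sides. Every learner has regret $\tilde\Omega(\min\{T,(n\kappa)^{1/4}\sqrt T\})$ (Theorem 2.1). Regret is thus nearly linear for the first $\sqrt{n\kappa}$ rounds, and no sublinear guarantee can be polylogarithmic in either $n$ or $\kappa$. All other quantities in the earlier bound are polylogarithmic on our instances. To our knowledge this is the first regret lower bound for the model.

Our second result shows that the exponent of $T$ can be improved. If the residual does not climb back above the tolerance, a linear bandit algorithm has regret $\tilde O((n\kappa)^{1/4}\sqrt T)$ on positive-definite matrices with polylogarithmic iteration counts (Theorem 3.1). It needs neither consistent ordering nor a lower bound on the Jacobi spectral radius. The hard instances meet the condition, so the two bounds match.

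**Remark 1.1.** Khodak et al. truncate the Gaussian at squared norm $n$ and note that larger truncation levels serve equally well. Our lower bound covers every level in $[n,n^2]$. Our upper bound needs a level of at least $2n$.

### 1.2 Technical and theoretical contributions

Continuum-armed bandit lower bounds usually hide a narrow dip in an otherwise flat loss. Here the adversary cannot choose the loss. It chooses a matrix, and changing the matrix moves every jump of the iteration count, including jumps far from the dip. Three ideas drive the proofs.

1. We cancel the jumps near the dip by mixing in matrices with opposite jumps, working from fine scales to coarse ones. This is what makes the effects of $n$ and $\kappa$ multiply.
2. We show that the remaining jumps lie near a space of polylogarithmic dimension. Tverberg's theorem then gives many mixtures that have different dips and look the same elsewhere.
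3. For the upper bound, we use an approximate log-convexity argument to control the singular values of powers of the iteration matrix when they are continued to complex $\omega$.

### 1.3 Related work and comparisons

Appendix A compares our results with earlier lower bounds in bandits, data-driven algorithm design and numerical linear algebra. It also credits the tools we borrow.

## 2 A lower bound for learning the relaxation parameter

We first fix the model, then describe the hard matrices, and finally explain how to hide a good parameter among them.

### 2.1 Setup

Write a symmetric positive-definite matrix as $A=D+L+L^T$, with $D$ diagonal and $L$ strictly lower triangular, and let $W_\omega=D/\omega+L$. Started from zero, SSOR has residual $C_\omega^jb$ after $j$ iterations, where
$$C_\omega=(I-AW_\omega^{-T})(I-AW_\omega^{-1}).$$
Its cost is $\mathrm{SSOR}(A,b,\omega)=\min\{j\ge0:\|C_\omega^jb\|_2\le\varepsilon\}$.

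Fix $\Omega=[1,\omega_{\max}]$ with $1<\omega_{\max}<2$. Matrices $A_1,\dots,A_T\in\mathbb R^{n\times n}$ are chosen in advance. The vectors $b_t$ are independent standard Gaussians conditioned on $\|b_t\|_2^2\le R$. In round $t$ the learner picks $\omega_t\in\Omega$, possibly at random, and observes only $\mathrm{SSOR}(A_t,b_t,\omega_t)$. With $f_A(\omega)=\mathbb E_b\,\mathrm{SSOR}(A,b,\omega)$, its regret is
$$\mathrm{Regret}=\mathbb E\sum_{t=1}^Tf_{A_t}(\omega_t)-\inf_{\omega\in\Omega}\sum_{t=1}^Tf_{A_t}(\omega).$$

Suppose $K$ bounds the iteration count, $\kappa$ bounds the condition numbers, and $\beta_{\min}=\min_t\rho(I-D_t^{-1}A_t)$. For $R=n$, optimizing the grid size in Theorem 3.1 of Khodak et al. (2024) gives the bound
$$O\big(K^2\beta_{\min}^{-4/3}(n\kappa)^{1/6}T^{2/3}\big).\tag{1}$$

The following property is needed only for our upper bound. We state it now because the hard instances have it.

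**Assumption 2.1 (no rebound).** For every $t$ and every $\omega\in\Omega$, with probability at least $1-1/T$ over $b$, the residuals of $A_t$ satisfy $\|C_\omega^jb\|_2\le\varepsilon$ for all $j\ge\mathrm{SSOR}(A_t,b,\omega)$.

### 2.2 Building wells from two-by-two blocks

Fix $p\ge1$. In this section $n$ is large and even, $\kappa,T\le n^p$, $n^{-p}\le\varepsilon\le1$ and $n\le R\le n^2$. Let $\ell=\log n$. A quantity is *polylogarithmic* if it is at most $\ell^{O(1)}$, and *negligible* if it is at most $n^{-p-1}\ell^{O(1)}$. Implicit constants depend only on $p$ and $\omega_{\max}$.

We use the coordinate $y=(\omega-1)/\omega^2$, which maps $\Omega$ increasingly onto an interval $\mathcal Y\subset[0,\frac14)$. Set
$$k=\Big\lfloor\frac{\log(\sqrt n/\varepsilon)}{2\log\ell}\Big\rfloor,\qquad y_0=(\varepsilon/\sqrt n)^{1/k}=(1-o(1))\,\ell^{-2}.$$
The hard matrices are
$$A(\theta,h)=I_{n/2}\otimes\begin{pmatrix}1&-\beta s\\-\beta s&s^2\end{pmatrix},\qquad\beta=\sqrt\theta,\quad s=\frac{\sqrt{y_0}}h.\tag{2}$$
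We call $(\theta,h)$ *admissible* if $|\theta-y_0|\le\ell^{-4}$ and $\kappa^{-1/2}\le h\le\ell^{-4}$.

Near $y_0$, the parameters that converge within $j\ge k$ iterations form an interval around $\theta$, which we call a *well*. At level $j=k$ its width is about $2h$, so conditioning buys wells as narrow as $\kappa^{-1/2}$.

Dimension buys sharp edges. Split $b$ into pairs $b^{(i)}\in\mathbb R^2$. The cost depends on $b$ only through $\Sigma=\frac2n\sum_ib^{(i)}b^{(i)T}$, which concentrates around $I$. Each edge of a well therefore fluctuates by only about $n^{-1/2}$ times the width. We call $b$ *good* if $\|\Sigma-I\|_2\le\ell/\sqrt n$. By Bernstein's inequality, and because the truncation keeps at least half of the Gaussian mass, $b$ is good except with probability $e^{-\Omega(\ell^2)}$.

### 2.3 Hiding the best $\omega$

The feedback from a random matrix is described by its *profile*. For a finite nonnegative measure $\nu$ on admissible pairs, this is the function
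$$F_\nu(j,y)=\int\Pr\big(\mathrm{SSOR}(A(\theta,h),b,\omega(y))\le j\ \big|\ b\text{ good}\big)\,d\nu,\qquad k\le j\le K,\ y\in\mathcal Y.$$
Here $K=O(\ell)$ bounds the cost of all admissible matrices (Lemma B.1).

Two narrow wells that barely overlap create a needle of width about $(n\kappa)^{-1/2}$. Their other edges would lead a learner straight to it. The next lemma removes those clues, up to a low-dimensional remainder.

**Lemma 2.1.** Let $\kappa\ge\ell^{40}$ and $w=2\ell^2/\sqrt{n\kappa}$. There is a space $\mathcal P$ of piecewise polynomials, of polylogarithmic dimension, with the following property. For every $x$ with $|x-y_0|\le\ell^{-20}$ there are a measure $\nu_x$ of polylogarithmic mass and a function $P_x\in\mathcal P$ such that, up to a uniformly negligible error,
$$F_{\nu_x}(j,y)=P_x(j,y)+\mathbf 1[j=k]\,N_x(y).$$
The needle $N_x$ takes values in $[0,1]$, equals $1$ at $x$, and vanishes when $|y-x|\ge2w$.

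There is room for $\tilde\Omega(\sqrt{n\kappa})$ disjoint needles. Tverberg's theorem splits them into almost as many groups whose remainders have a common convex combination. The resulting mixtures can be told apart only by playing inside a needle, which yields our main result.

**Theorem 2.1.** For every $p\ge1$ and $\omega_{\max}\in(1,2)$ there is a constant $c$ such that the following holds. Let $n\ge c$ be even, and let
$$\log^cn\le\kappa\le n^p,\qquad1\le T\le n^p,\qquad n^{-p}\le\varepsilon\le1,\qquad n\le R\le n^2.$$
Then for every learner there is a sequence $A_1,\dots,A_T$ on which
$$\mathrm{Regret}\ \ge\ \frac{\min\{T,\ (n\kappa)^{1/4}\sqrt T\}}{\log^cn}.$$
The matrices are positive-definite and tridiagonal, hence consistently ordered. They have condition number at most $\kappa$, Jacobi spectral radius $(1+o(1))/\log n$, and cost at most $c\log n$ throughout $\Omega$. They satisfy Assumption 2.1.

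**Corollary 2.1.** Let $\gamma\in(0,1)$. Suppose that in the model of (1) some learner guarantees regret $n^a\kappa^bT^{1-\gamma}$, times a polynomial in $K$, $1/\beta_{\min}$ and $\log(n\kappa T/\varepsilon)$. Then $a\ge\gamma/2$ and $b\ge\gamma/2$.

*Proof.* Take $T=\lfloor\sqrt{n\kappa}\rfloor$ in Theorem 2.1. The choice $\kappa=\log^cn$ gives $a\ge\gamma/2$. The choice $\kappa=n^p$ gives $a+bp\ge(1+p)\gamma/2$ for every $p$, so $b\ge\gamma/2$. ∎

For $\gamma=1/3$ these are exactly the exponents in (1).

## 3 A matching upper bound

The needles above cannot be made narrower by making them shallower, as they could for general Lipschitz losses. We now show that this holds for every matrix satisfying Assumption 2.1. In this section $\varepsilon\le1$, $R\ge2n$ and $3\le T\le e^{n/7}$, and constants depend only on $\omega_{\max}$.

The assumption clearly holds when $\|C_\omega\|_2\le1$ on $\Omega$. It also holds for any given positive-definite matrices once the precision is high enough (Lemma D.3).

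### 3.1 Polynomial structure of the expected cost

Without rebounds, the expected cost is a sum of tail probabilities of Gaussian quadratic forms. Up to a small error, each of these extends holomorphically to a thin complex neighborhood of $\Omega$. This gives far better polynomial approximations than Lipschitzness does.

**Lemma 3.1.** There is a partition of $\Omega$ into $O(K^3\sqrt{n\kappa}\log(nT))$ intervals, depending only on $n,\kappa,K,\varepsilon,T$ and $\omega_{\max}$, with the following property. Let $A$ be positive-definite, with condition number at most $\kappa$ and cost at most $K$ on $\Omega$, and let it satisfy Assumption 2.1. Then on each interval $f_A$ is within $O(K/T)$ of a polynomial of degree $m=O(\log(nT))$.

### 3.2 Exponential weights over piecewise polynomials

Let $\phi(\omega)\in\mathbb R^d$ list a basis of the piecewise polynomials in Lemma 3.1. Let $\mathcal G$ consist of $m^2T$ evenly spaced points from each interval. For a distribution $\pi$ on $\mathcal G$ write $V(\pi)=\sum_\omega\pi(\omega)\phi(\omega)\phi(\omega)^T$. The theorem of Kiefer and Wolfowitz (1960) provides a $\pi$ with $\phi(\omega)^TV(\pi)^{-1}\phi(\omega)\le d$ for all $\omega\in\mathcal G$. We run the standard exponential-weights method for linear bandits with these features.

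> **Algorithm 1.** Set $\alpha=\sqrt{\log|\mathcal G|/(dT)}$. If $\alpha d>\frac12$, play arbitrarily. Otherwise, for $t=1,\dots,T$:
> 1. Let $q_t(\omega)\propto\exp(-\alpha\sum_{s<t}\hat f_s(\omega))$ and $p_t=(1-\alpha d)q_t+\alpha d\,\pi$.
> 2. Draw $\omega_t\sim p_t$, run SSOR, and observe the iteration count $k_t$.
> 3. Set $\hat f_t(\omega)=\phi(\omega)^TV(p_t)^{-1}\phi(\omega_t)\,k_t/K$.

**Theorem 3.1.** On every sequence of matrices satisfying the hypotheses of Lemma 3.1, Algorithm 1 has
$$\mathrm{Regret}=O\big(K^{5/2}(n\kappa)^{1/4}\sqrt T\,\log^{3/2}(nT)\big).$$

Combining this with Theorem 2.1 and the trivial bound $KT$ settles the rate.

**Corollary 3.1.** In the parameter range of Theorem 2.1 with $R\ge2n$, consider all positive-definite sequences that have condition numbers at most $\kappa$, have cost at most $c\log n$, and satisfy Assumption 2.1. Their minimax regret is $\min\{T,(n\kappa)^{1/4}\sqrt T\}$ up to a factor polylogarithmic in $n$.

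## 4 Conclusion and limitations

Competing with the true cost of SSOR from iteration counts requires about $\sqrt{n\kappa}$ systems in the worst case, which is the point at which the bound of Khodak et al. becomes informative. Past that point, and without rebounds, the optimal regret is $(n\kappa)^{1/4}\sqrt T$.

The lower bound is unconditional, but the matching upper bound is not. We do not determine the exponent of $T$ when residuals may rebound or when $R=n$. Our logarithmic factors are large and unoptimized, so Theorem 2.1 is an asymptotic statement. The loss it forces is $1/\mathrm{polylog}(n)$ iterations per system, which leaves room for dimension-free guarantees with a small additive slack. Finally, the hard matrices are artificial, and their conditioning comes from diagonal scaling. A tuner that inspects the matrix or the residuals is not subject to the bound.

## A Related work and comparisons

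The closest work is Khodak et al. (2024), from which we take the model and the idea of exploiting the regularity of the *expected* iteration count. Their optimality statements appeal to the lower bound of Kleinberg (2004) for abstract Lipschitz losses, which need not arise from any linear system. Khodak et al. (2025) and He et al. (2026) develop practical tuners for other solvers. We know of no later improvement to (1).

In data-driven algorithm design, Gupta and Roughgarden (2017) rule out worst-case online tuning of a greedy heuristic, and Balcan et al. (2018) give lower bounds for abstract dispersed losses. Sharma (2026) proves fat-shattering lower bounds for capped iteration counts, which concern offline learning. Our bound applies to a specific solver whose cost is already smoothed by a random right-hand side. Matrix-vector lower bounds (Dereziński et al., 2026) measure the cost of a single solve, whereas each of our systems is easy to solve.

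Several of our tools are borrowed. The information argument in Appendix C.4 follows Auer et al. (2002) and Kleinberg (2004). Making mixtures indistinguishable by matching finitely many moments is a standard statistical technique (Lepski et al., 1999). Knill et al. (2000) used Tverberg's theorem in a similar way, to obtain many disjointly supported indistinguishable states for quantum codes.

For the upper bound, Lemma D.2 is a discrete argument in the spirit of the logarithmic convexity method of Agmon and Nirenberg (1963). Transform inversion for Gaussian quadratic forms is classical (Imhof, 1961), and the determinant identity is due to Kahan (1958). Algorithm 1 is essentially that of Bubeck et al. (2012), and Liu et al. (2021) use piecewise polynomial features for stochastic smooth bandits.

## B Block preliminaries

Appendices B and C use the conventions of Section 2.2. Every $o(1)$ is uniform as $n\to\infty$. Put
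$$r=\ell^{-4},\qquad J=[y_0-\ell^{-6},\,y_0+\ell^{-6}],\qquad W_*=\ell^{-20}.$$
Let $a=\omega-1$ and $\mu=\beta(1-a^2)$. The inverse coordinate map $\omega(y)=2/(1+\sqrt{1-4y})$ is holomorphic for $|y|<\frac14$, and $a=y+O(y^2)$.

When $s=1$, relaxing the first or second coordinate of a block multiplies its residual by
$$R_1=\begin{pmatrix}-a&0\\\omega\beta&1\end{pmatrix}\quad\text{or}\quad R_2=\begin{pmatrix}1&\omega\beta\\0&-a\end{pmatrix}.$$
One SSOR iteration applies $R_1R_2^2R_1$. General $s$ conjugates this by $\mathrm{diag}(1,s)$, so each block of $C_\omega$ equals
$$C=\begin{pmatrix}a^2-a\omega\beta\mu&-a\mu/s\\ s\mu\omega^2(\theta-y)&a^2+\omega\beta\mu\end{pmatrix}.\tag{3}$$
Its trace is $2a^2+\mu^2$ and its determinant is $a^4$, so its eigenvalues are
$$\lambda_\pm=\tfrac12\big(2a^2+\mu^2\pm\mu\sqrt{\mu^2+4a^2}\big).$$
By the Cayley–Hamilton theorem,
$$C^j=u_jC-a^4u_{j-1}I,\qquad u_j=\sum_{i=0}^{j-1}\lambda_+^{j-1-i}\lambda_-^i.\tag{4}$$

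For real parameters, $\sqrt{\lambda_+}$ is the positive root of $x^2-\mu x-a^2$. This polynomial is nonpositive at $\beta$ and equals $(1-a^2)(1-\beta)$ at $1$. Hence admissible matrices satisfy $\theta\le\lambda_+\le\bar\lambda$ on $\Omega$, for a constant $\bar\lambda<1$.

Since $\varepsilon^2=ny_0^{2k}$, the normalized squared residual is
$$\Psi_j:=\frac{\|C_\omega^jb\|_2^2}{\varepsilon^2}=\tfrac12y_0^{-2k}\operatorname{tr}\big(C^j\Sigma(C^j)^T\big).$$
The right-hand side is holomorphic in $(y,\theta,h,\Sigma)$ on the domains used below.

**Lemma B.1.** There is an integer $K=O(\ell)$, $K>k$, such that every admissible matrix has condition number at most $\kappa$ and cost at most $K$ on $\Omega$. For good $b$ we have $\Psi_j>1$ when $j<k$, and $\Psi_{j+1}\le\Psi_j$ when $j\ge k$.

*Proof.* The condition number of a block is at most $\operatorname{tr}^2/\det\le8s^2\le8y_0\kappa\le\kappa$. Every real $2\times2$ matrix $X$ satisfies $\|X\|_F^2=\operatorname{tr}X^2+(X_{21}-X_{12})^2$, so
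$$\|C^j\|_F^2=\lambda_+^{2j}+\lambda_-^{2j}+u_j^2(C_{21}-C_{12})^2.\tag{5}$$
The cost bound follows from $u_j\le j\bar\lambda^{j-1}$, $|C_{21}-C_{12}|=O(\sqrt\kappa)$ and $\|b\|_2\le n$.

For good $b$, $\Psi_j=(\frac12+o(1))y_0^{-2k}\|C^j\|_F^2$. If $j<k$ then $\lambda_+^{2j}\ge\theta^{2j}=(1+o(1))y_0^{2j}$, so $\Psi_j>1$. Also $u_{j+1}=\lambda_+u_j+\lambda_-^j\le\bar\lambda(1+1/j)u_j$. Since $k\to\infty$, (5) gives $\Psi_{j+1}\le(\bar\lambda^2+o(1))\Psi_j$ for $j\ge k$. ∎

Thus for good $b$ the cost is at least $k$, and it is at most $j$ exactly when $\Psi_j\le1$. In particular, Assumption 2.1 holds.

Define $U_j=(2y_0^{2(k-j)}-1)^{1/2}$ for $j\ge k$. Then $U_k=1$ and $U_{j+1}/U_j\ge1/y_0\to\infty$.

**Lemma B.2 (near the wells).** Let $k\le j\le K$ and $\tau=(y-\theta)/h$. For complex parameters with $|y-y_0|\le r$, $|\theta-y_0|\le r$, $0<|h|\le r$ and $\|\Sigma-I\|_2\le1/\ell$,
$$(1+U_j^2)\,\Psi_j=1+\tau^2+o(1)(1+|\tau|^2).\tag{6}$$
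If also $|\theta-y_0|\le r/2$ and $|h|U_j\le r/4$, then $\Psi_j=1$ has exactly two solutions with $|y-y_0|\le r$. These *edges* are holomorphic functions
$$e_{j,\pm}(\theta,h,\Sigma)=\theta\pm hU_j(1+o(1)).$$
For real parameters with $h>0$ they are real, and a real $y$ with $|y-y_0|\le r$ has $\Psi_j\le1$ exactly when $y\in[e_{j,-},e_{j,+}]$.

*Proof.* On this domain $\lambda_+=y_0(1+O(\ell^{-2}))$ and $\lambda_-=O(y_0^3)$. Since $j=O(\ell)$, we get $u_j=y_0^{j-1}(1+o(1))$. Then (3) and (4) give
$$C^j=y_0^j\begin{pmatrix}o(1)&o(1)\\-\tau(1+o(1))&1+o(1)\end{pmatrix},$$
which proves (6).

By (6), every solution of $\Psi_j=1$ has $\tau=\pm U_j(1+o(1))$. Rouché's theorem gives exactly one simple solution in each disc $|\tau\mp U_j|\le U_j/2$, and simple roots vary holomorphically. For real parameters, uniqueness and conjugation symmetry make the roots real. Finally, $\Psi_j<1$ at $\tau=0$. ∎

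**Lemma B.3 (away from the wells).** Let $k\le j\le K$ and let $y_1\in\mathcal Y$ satisfy $|y_1-y_0|\ge\ell^{-6}$. There is a real $\Gamma_0>0$ such that $\Psi_j=\Gamma_0h^{-2}(1+o(1))$ for all good $b$ and all complex parameters with $|y-y_1|\le W_*$, $|\theta-y_0|\le2\ell W_*$ and $0<|h|\le4W_*$.

*Proof.* At the real point $(y,\theta)=(y_1,y_0)$, the quantities $\lambda_+$, $\mu^2$ and $\mu^2+4a^2$ are all $\Omega(\ell^{-2})$. There we also have $u_j\ge\lambda_+^{j-1}$ and $a^4u_{j-1}\le u_j$. Moving $y$ and $\theta$ by $O(\ell^{-19})$ changes $\lambda_\pm$ by $O(\ell^{-17})\lambda_+$. It therefore changes $u_j$ and $u_{j-1}$ by factors $1+O(j^2\ell^{-17})$. It also changes $\mu\omega^2(\theta-y)$ by a factor $1+o(1)$.

So $(C^j)_{21}$ is a fixed nonzero real number times $(1+o(1))/h$. Its modulus is $\Omega(|u_j|\,y_0\ell^{-6}/W_*)=\Omega(\ell^{12}|u_j|)$. The other entries of $C^j$ are $O(|u_j|)$, so this entry dominates $\Psi_j$. ∎

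## C Lower bound proofs

### C.1 Smoothed edges are nearly polynomial

Partition $\mathcal Y$ into polylogarithmically many intervals of length at most $W_*/\ell$. Choose them so that $J$ is a union of intervals, and so that one interval is centered at $y_0$ and has length exactly $W_*/\ell$. Let $\mathcal P$ be the space of functions of $(j,y)$ that, for each $j\in\{k,\dots,K\}$, are polynomials of degree at most $\ell^3$ on each interval.

Write $F\equiv F'$ if $F-F'$ is within a negligible uniform distance of $\mathcal P$. This relation is preserved by sums and integrals of polylogarithmic total weight.

Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that is supported in $[1,2]$ and equals $1$ on $[\frac54,\frac74]$. Let $z$ be a random variable, independent of $b$, with density proportional to $\chi(z)e^{-\ell^2(z-3/2)^2}$. Each fixed-order derivative of this density is polylogarithmic. Let $Z$ be the complex disc $|z-2|<\frac74$.

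**Lemma C.1.** Consider an interval of the partition with midpoint $y_1$, and let $\Delta$ be the disc $|y-y_1|<W_*/\ell$. Suppose $\varphi$ is holomorphic on $\Delta\times Z$, is real at real points, and satisfies $\varphi(y,z)=z+o(1)$. Then for every real $\Gamma$, both $\Pr_z(\varphi(y,z)\le\Gamma)$ and $\Pr_z(\varphi(y,z)\ge\Gamma)$ are negligibly close on the interval to polynomials of degree at most $\ell^3$.

*Proof.* If $\Gamma\notin[\frac12,3]$, the probabilities are constant. Otherwise Rouché's theorem gives a unique solution $z=\zeta(y)$ of $\varphi=\Gamma$ in $|z-2|<\frac{13}8$. It is holomorphic on $\Delta$ and real for real $y$. Cauchy's estimate gives $\partial_z\varphi=1+o(1)$ on that disc. The probabilities are therefore $G(\zeta(y))$ and $1-G(\zeta(y))$, where $G$ is the distribution function of $z$.

On the real line, $G$ is within $e^{-\Omega(\ell^2)}$ of the distribution function $\hat G$ of $\mathcal N(\frac32,\frac1{2\ell^2})$. This function is entire, and $|\hat G\circ\zeta|\le e^{O(\ell^2)}$ on $\Delta$. The interval lies within half the radius of $\Delta$. So the Taylor polynomial of $\hat G\circ\zeta$ of degree $\lfloor\ell^3\rfloor$ has error $e^{O(\ell^2)}2^{-\ell^3}$ there. ∎

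### C.2 Pinning one edge

We next randomize the width of a well while holding one of its edges in place. Call $(j,W)$ *feasible* if $k\le j\le K$ and $U_j\kappa^{-1/2}\le W\le W_*$. Given a feasible pair and a sign $\sigma$, for $z\in Z$ and complex $v$ with $|v-y_0|<\ell W_*$ define $h$ and $\theta$ by
$$h=Wz/U_j,\qquad e_{j,\sigma}(\theta,h,I)=v.$$
By Lemma B.2 and Rouché's theorem, there is a unique solution within distance $W$ of $v-\sigma Wz$. It satisfies
$$\theta(v,z)=v-\sigma Wz+o(W),\tag{7}$$
is holomorphic, and is real at real points. For real $v$, let $\nu_{j,W,\sigma,v}$ be the law of $(\theta,h)$ under the random $z$. It is supported on admissible pairs.

The actual position of the pinned edge is $v+\xi$, where $\xi=e_{j,\sigma}(\theta,h,\Sigma)-v$. This error vanishes at $\Sigma=I$ and has modulus at most $W$ for $\|\Sigma-I\|_2\le1/\ell$. Apply the Schwarz lemma along complex lines through $I$, and then Cauchy's estimates in $v$. For good $b$ and $|v-y_0|\le\ell W_*/2$ this gives
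$$|\partial_v^m\xi|\le m!\,\eta\,W^{1-m}\quad(m\ge0),\qquad\text{where }\eta=\ell^2/\sqrt n.\tag{8}$$

A *$W$-bump at $x$* is a smooth function $g$, of either sign, that is supported within $O(W)$ of $x$ and satisfies $|g^{(m)}|\le\ell^{O_m(1)}W^{-1-m}$ for each $m\ge0$. For a signed measure or density $g$, define
$$H_i[g](j,y)=\mathbf 1[j=i]\ \mathbf 1[y\in J]\ g((-\infty,y]).$$

**Lemma C.2.** Let $(j,W)$ be feasible and let $v$ be real with $|v-y_0|\le\ell W_*/2$. Then
$$F_{\nu_{j,W,\sigma,v}}\equiv-\sigma H_j[\text{law of }v+\xi]+\sum_{i:\,W_i<W_*}H_i[g_{i,v}],$$
where $W_i=W\max\{1,U_i/U_j\}$ and $g_{i,v}$ is a $W_i$-bump at $v$. Each pair $(i,W_i)$ in the sum is feasible.

*Proof.* Feasibility follows from $W_i/U_i\ge W/U_j$. For the formula, fix a good $b$ and a level $i$, and consider $\Pr_z(\Psi_i\le1)$. We average over $b$ at the end.

*Outside $J$.* On each interval, Lemma B.3 gives $\Psi_i=\Gamma^2/\varphi^2$ for a real $\Gamma>0$ and a holomorphic $\varphi=z+o(1)$. So Lemma C.1 applies.

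*Inside $J$, when $WU_i/U_j>\ell^{-5}$.* Here $|\tau|\le2U_i/\ell$, so the probability equals $1$ by (6).

*Inside $J$, otherwise.* By Lemma B.2 the probability is $\Pr(e_{i,-}\le y)-\Pr(e_{i,+}<y)$. After averaging over $b$ the edges have no atoms, because $\Psi_i=1$ has probability zero at each fixed $y$. The pinned edge thus contributes the first term of the formula. By (7), every other edge has the form
$$e_{i,\sigma'}=v+W\Big(\sigma'\frac{U_i}{U_j}-\sigma\Big)z+o(W_i)=v+\gamma W_i\,(z+o(1)).$$
Here $\gamma$ is a real constant with $\frac12\le|\gamma|\le2$, and the error is holomorphic on $Z$.

If $W_i\ge W_*$, apply Lemma C.1 with
$$\varphi=\frac{e_{i,\sigma'}-v-(y-y_1)}{\gamma W_i},\qquad\Gamma=\frac{y_1-v}{\gamma W_i}.$$
The contribution of this edge is then $\equiv0$. If $W_i<W_*$, Cauchy's estimates show that $z\mapsto(e_{i,\sigma'}-v)/(\gamma W_i)$ is close to the identity on $[1,2]$, together with each fixed-order derivative. So the density of the edge is a $W_i$-bump at $v$. ∎

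### C.3 Cancellation and the proof of Lemma 2.1

**Lemma C.3.** Let $|x-y_0|\le W_*$, let $(i,W)$ be feasible, and let $g$ be a $W$-bump at $x$. There is a nonnegative measure $\nu$ of polylogarithmic mass with $F_\nu\equiv H_i[g]$.

*Proof.* We approximate $H_i[g]$ using the pinned edges of wider wells and then correct the errors recursively.

Let $W'=\min\{n^{1/4}W,W_*\}$, so that $(i,W')$ is feasible. Write $g=g_--g_+$ with both $g_\pm$ nonnegative $W$-bumps at $x$. For example, take $g_+$ to be $\|g\|_\infty$ times a smooth cutoff at scale $W$ that equals $1$ on the support of $g$. The measure
$$\nu'=\sum_{\sigma=\pm}\int\nu_{i,W',\sigma,v}\ g_\sigma(v)\,dv$$
is nonnegative and has polylogarithmic mass.

By Lemma C.2, its pinned edges contribute $H_i[\tilde g_--\tilde g_+]$. Here $\tilde g_\sigma$ is the pushforward of $g_\sigma$ under $v\mapsto v+\xi$, averaged over $z$ and good $b$. In the variable $(v-x)/W$, inequality (8) shows that this map differs from the identity in $C^m$ norm by $O_m(\eta W'/W)=O_m(\ell^2n^{-1/4})$. The change-of-variables formula then shows that $\tilde g_\sigma-g_\sigma$ is $n^{-1/4}$ times a $W$-bump at $x$.

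The other terms in Lemma C.2 have scales in $[W',W_*)$, so they occur only when $W'=n^{1/4}W$. After integration over $v$ they are bumps at $x$. We conclude that
$$H_i[g]\equiv F_{\nu'}+n^{-1/4}H_i[g']+\sum_{i'}H_{i'}[g_{i'}].\tag{9}$$
Here $g'$ is a $W$-bump at $x$. The sum has at most $K$ terms, each a bump at $x$ of a feasible scale that is at least $n^{1/4}W$.

Apply (9) again to each remaining term, carrying along its positive coefficient. Each step along a branch either multiplies the coefficient by $n^{-1/4}$ or multiplies the scale by at least $n^{1/4}$. Feasible scales lie in $[n^{-p/2},1]$, so the latter happens at most $2p$ times. After the former has happened $\lceil4p+4\rceil$ times, the term is negligible and we drop it. The recursion therefore has depth $O(p)$. This keeps all constants in the definition of a bump uniform and produces only $K^{O(p)}$ measures. Their weighted sum is $\nu$. ∎

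*Proof of Lemma 2.1.* Let $W_0=\kappa^{-1/2}$, so that $(k,W_0)$ is feasible and $w=2\eta W_0$. Start from
$$\nu_{k,W_0,-,x-w}+\nu_{k,W_0,+,x+w}.$$
At level $k$ its two pinned edges contribute
$$N_x(y)=\Pr(x-w+\xi\le y)-\Pr(x+w+\xi'\le y).$$
By (8), $|\xi|,|\xi'|\le w/2$, which gives the stated properties of $N_x$. For each other term $H_i[g]$ from Lemma C.2, add the measure that Lemma C.3 provides for $-g$. ∎

### C.4 Proof of Theorem 2.1

We use two classical facts about $\mathbb R^N$. Tverberg's theorem (1966) says that any $(d-1)(N+1)+1$ points can be partitioned into $d$ sets whose convex hulls share a point. Carathéodory's theorem says that a point in the convex hull of a set is a convex combination of at most $N+1$ of its elements. We also use Markov's inequality: a polynomial $P$ of degree $m$ on an interval $I$ satisfies $\|P'\|_\infty\le2m^2\|P\|_\infty/|I|$.

**Matching the remainders.** Let $M\ge1$ be a polylogarithmic bound on the masses of the $\nu_x$, and let $Q=\dim\mathcal P+2$. Since $|P_x|\le M+2$, each $P_x(j,\cdot)$ is $\Lambda$-Lipschitz on the interval centered at $y_0$, where $\Lambda=2\ell^7(M+2)/W_*$. Set
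$$h_0=\frac1{8K\Lambda Q}.$$
The bounds $M,K,\Lambda,Q$ can be chosen independently of $\kappa$, $T$ and $\varepsilon$. So for large enough $c$ we have $\kappa\ge\max\{\ell^{40},h_0^{-2}\}$.

Place points $x$ at spacing $4w$ in $[y_0-h_0/4,\,y_0+h_0/4]$. There are at least $h_0/(8w)$ of them. Their needles are nonzero on disjoint sets, all within $h_0/2$ of $y_0$. Apply the theorems of Tverberg and Carathéodory to the vectors $(P_x,\mathrm{mass}(\nu_x))\in\mathbb R^{Q-1}$, with
$$d=\Big\lfloor\frac{h_0}{8wQ}\Big\rfloor\ge\frac{\sqrt{n\kappa}}{\ell^{O(1)}}.$$
We obtain measures $\nu^1,\dots,\nu^d$ with a common mass $m\le M$ and a common $P\in\mathcal P$ such that, up to negligible error,
$$F_{\nu^i}(j,y)=P(j,y)+\mathbf 1[j=k]\,N^i(y).\tag{10}$$
The functions $N^i$ take values in $[0,1]$, and the sets $S_i=\{N^i>0\}$ are disjoint. Each $N^i$ is a convex combination of at most $Q$ needles, so $N^i(x_i)\ge1/Q$ at the center $x_i$ of one of them. The function $P$ inherits the Lipschitz bound $\Lambda$.

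**Adding a background.** Let $B_0=A(y_0,h_0)$ and $B_1=A(y_0+10h_0,h_0)$. For good $b$, (6) shows that $B_0$ costs $k$ when $|y-y_0|\le h_0/2$, and that $B_1$ costs $k+1$ when $|y-y_0|\le2h_0$.

Moreover, $B_0$ costs at least $k+1$ at every $y\in\mathcal Y$ with $|y-y_0|\ge2h_0$. Indeed, $u_k\ge y_0^{k-1}$, so the lower-left entry of $C^k$ alone gives
$$\Psi_k\ge(\tfrac12-o(1))(1-a^2)^2\omega^4\tau^2.$$
This is at least $2-o(1)$ when $2h_0\le|y-y_0|\le r$, and it tends to infinity when $|y-y_0|>r$.

Let
$$\delta=\tfrac1{16}\min\Big\{\frac1{MK},\ \sqrt{\frac dT}\Big\}.$$
In environment $i$ the matrices are drawn independently. Each is $B_0$ with probability $\frac34-\delta m$, is $B_1$ with probability $\frac14$, and otherwise comes from $\delta\nu^i$. Let $f_i(y)$ be the expected cost in this environment given that $b$ is good.

**Playing outside $S_i$ is suboptimal.** For $|y-y_0|\le2h_0$,
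$$f_i(y)\ge k+\tfrac14+\delta\sum_{j=k}^K\big(m-F_{\nu^i}(j,y)\big),$$
with equality at $x_i$. If also $y\notin S_i$, then (10) gives
$$f_i(y)-f_i(x_i)\ge\delta\Big(\frac{1-o(1)}Q-3K\Lambda h_0\Big)\ge\frac\delta{2Q}.\tag{11}$$
For $|y-y_0|>2h_0$ we have $f_i(y)\ge k+\frac{11}{16}$, whereas $f_i(x_i)\le k+\frac5{16}$. So the gap is at least $\delta/(2Q)$ at every $y\notin S_i$.

**The learner cannot find $S_i$.** Let $q_i(y)$ be the law of the observed cost in environment $i$, given good $b$. Let $\bar q$ and $\bar N$ be the averages of $q_i$ and $N^i$ over $i$. By (10), $q_i(y)$ is negligibly close in total variation to
$$\tilde q_i(y)=\bar q(y)+\delta\big(N^i(y)-\bar N(y)\big)(\mathbf 1_k-\mathbf 1_{k+1}),$$
where $\mathbf 1_j$ is the unit mass at $j$. Wherever some needle is nonzero, the background makes $\bar q(y)$ give mass at least $\frac14$ to both $k$ and $k+1$. There $\tilde q_i(y)$ is a probability distribution giving each of them mass at least $\frac18$. Elsewhere it equals $\bar q(y)$.

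Bounding relative entropy by the $\chi^2$ divergence, and using that the $S_i$ are disjoint, we get for every $y$
$$\frac1d\sum_i\mathrm{KL}\big(\bar q(y)\,\|\,\tilde q_i(y)\big)\le\frac{16\delta^2}d\sum_i\big(N^i(y)-\bar N(y)\big)^2\le\frac{16\delta^2}d.$$
By the chain rule, the relative entropy between the learner's transcripts under $\bar q$ and under $\tilde q_i$ averages to at most $16T\delta^2/d\le\frac1{16}$. By Pinsker's and Jensen's inequalities, their total variation distance averages to less than $\frac15$. Passing from $\tilde q_i$ to the true feedback, including the possibility that $b$ is not good, adds $o(1)$ because $T\le n^p$.

Under $\bar q$, the expected fractions of rounds spent in $S_1,\dots,S_d$ sum to at most $1$. So in some environment $i$, the learner spends an expected fraction at most $\frac1d+\frac15+o(1)\le\frac12$ of its rounds in $S_i$.

**Conclusion.** The unconditional expected cost differs from $f_i$ by at most $Ke^{-\Omega(\ell^2)}=o(\delta/Q)$. By (11), the learner's expected total cost in environment $i$ exceeds that of the best fixed parameter for that environment by at least
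$$\frac{T\delta}{5Q}=\frac1{80Q}\min\Big\{\frac T{MK},\sqrt{dT}\Big\}\ge\frac{\min\{T,(n\kappa)^{1/4}\sqrt T\}}{\ell^{O(1)}}.$$
Since $\mathbb E\inf_\omega\sum_tf_{A_t}(\omega)\le\inf_\omega\mathbb E\sum_tf_{A_t}(\omega)$, some fixed sequence of admissible matrices has at least this regret. Its stated properties follow from (2) and Lemma B.1, noting that the Jacobi spectral radius of $A(\theta,h)$ is $\sqrt\theta$. ∎

## D Upper bound proofs

Here $A$ is any positive-definite matrix with condition number at most $\kappa$, and $\ell=\log(nT)$. Norms are Euclidean or spectral. A bar denotes entrywise conjugation and a star the conjugate transpose. Let
$$Y(\omega)=I-A^{1/2}W_\omega^{-1}A^{1/2},\qquad\text{so that}\qquad C_\omega=A^{1/2}\,Y^TY\,A^{-1/2}.$$

### D.1 Complex relaxation parameters

**Lemma D.1.** For complex $\omega$ with $|\omega-1|<1$, we have $\|Y-\bar Y\|\le2|\mathrm{Im}\,\omega|/(1-|\omega-1|^2)$.

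*Proof.* Let $V=A^{-1/2}W_\omega A^{-1/2}$ and $\tilde D=A^{-1/2}DA^{-1/2}$. Then $V+V^*=I+\gamma\tilde D$, where $\gamma=(1-|\omega-1|^2)/|\omega|^2$. For $x=V^{-1}g$,
$$\|x\|^2+\gamma\|\tilde D^{1/2}x\|^2=2\,\mathrm{Re}\,x^*g\le\|x\|^2+\|g\|^2.$$
So $\|\tilde D^{1/2}V^{-1}\|\le\gamma^{-1/2}$, and the same holds with $V^*$ or $\bar V$ in place of $V$. The claim follows from $Y-\bar Y=2\mathrm i\,\mathrm{Im}(1/\omega)\,V^{-1}\tilde D\bar V^{-1}$. ∎

**Lemma D.2.** Let $\|Y-\bar Y\|\le\delta$, $N=2j\ge2$ and $X=A^{1/2}(Y^TY)^jA^{-1/2}$. Let $\sigma>0$ and suppose $\varphi:=N^2\sqrt\kappa\,\delta/\sigma\le\frac18$. Then for every eigenvalue $\lambda$ of $X^TX$ there is a real $t\ge0$ with
$$|\lambda-t|\le3\varphi\,(t+\sigma^{2N}).$$

*Proof.* We may assume $\lambda\ne0$. Let $v$ be a unit eigenvector. Put $G_i=Y$ for odd $i$ and $G_i=Y^T$ for even $i$, and define
$$x_0=A^{-1/2}v,\qquad x_i=G_ix_{i-1},\qquad z_N=Ax_N,\qquad z_{i-1}=G_i^Tz_i.$$
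Then $z_0=\lambda Ax_0$, so none of these vectors vanishes. Let $t=x_N^*Ax_N$. We have $z_N^*x_N=t$, $z_0^*x_0=\bar\lambda$, and
$$z_i^*x_i-z_{i-1}^*x_{i-1}=z_i^*(G_i-\bar G_i)x_{i-1}.$$
Summing over $i$ gives
$$|\lambda-t|\le\delta\sum_{i=1}^Nm_i,\qquad m_i=\|x_{i-1}\|\,\|z_i\|.\tag{12}$$

To bound $m_i$, let $r_i=\|x_i\|/\|x_{i-1}\|$ and $s_i=\|z_{i-1}\|/\|z_i\|$. Since $\|G_i^*-G_{i+1}\|\le\delta$,
$$\|x_i\|^2\le\|x_{i-1}\|\,\|G_i^*x_i\|\le\|x_{i-1}\|\big(\|x_{i+1}\|+\delta\|x_i\|\big).$$
Thus $r_i\le r_{i+1}+\delta$, and in the same way $s_{i+1}\le s_i+\delta$. The products $\pi_i=\|x_i\|\|z_i\|$ satisfy $\pi_i/\pi_{i-1}=r_i/s_i$. The bound on the condition number gives
$$\pi_N\le\sqrt\kappa\,t,\qquad\pi_0\le\sqrt\kappa\,|\lambda|,\qquad\|x_0\|\|z_N\|\le\sqrt{\kappa t}.$$
There are three cases.

- If $r_i\ge\max\{s_i,\sigma\}$, then $r_l/s_l\ge1-2N\delta/\sigma$ for all $l>i$. So $\pi_i\le2\pi_N$, and $m_i=\pi_i/r_i\le2\sqrt\kappa\,t/\sigma$.
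- If $s_i\ge\max\{r_i,\sigma\}$, then symmetrically $\pi_{i-1}\le2\pi_0$, and $m_i=\pi_{i-1}/s_i\le2\sqrt\kappa\,|\lambda|/\sigma$.
- If $r_i,s_i\le\sigma$, then $r_l\le\sigma+N\delta$ for $l<i$ and $s_l\le\sigma+N\delta$ for $l>i$. So $m_i\le2\sigma^{N-1}\sqrt{\kappa t}\le\sqrt\kappa\,(t+\sigma^{2N})/\sigma$.

Since $2N\le N^2$, (12) gives $|\lambda-t|\le\varphi\,(t+|\lambda|+\sigma^{2N})$. Substituting $|\lambda|\le t+|\lambda-t|$ and rearranging completes the proof. ∎

### D.2 Proof of Lemma 3.1

Let $\Phi_j(\omega)=\Pr(\|C_\omega^jg\|\le\varepsilon)$ for an untruncated standard Gaussian $g$. The truncation removes mass at most $(2/e)^{n/2}\le1/T$. Together with Assumption 2.1, this gives
$$f_A=\sum_{j=0}^{K-1}(1-\Phi_j)+O(K/T).\tag{13}$$
The term $\Phi_0$ is constant. For $1\le j<K$ set
$$\sigma_j=(\varepsilon/\sqrt n)^{1/(2j)},\qquad\varrho_j=\frac{c_0\,\sigma_j}{K^2\sqrt{n\kappa}\,\ell},$$
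where $c_0>0$ is a small constant depending on $\omega_{\max}$.

**$\Phi_j$ is small when $\omega-1\ge3\sigma_j$.** The matrices $W_\omega$ and $W_\omega-A$ are triangular, so $\det(I-AW_\omega^{-1})=(1-\omega)^n$ and $\det C_\omega=(\omega-1)^{2n}$. The Gaussian density is at most $(2\pi)^{-n/2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence
$$\Phi_j(\omega)\le\Big(\frac{\sqrt e\,\varepsilon}{\sqrt n\,(\omega-1)^{2j}}\Big)^n\le(\sqrt e/9)^n\le1/T.$$

**$\Phi_j$ is nearly polynomial on intervals of length $\varrho_j$.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M(\omega)=\varepsilon^{-2}(C_\omega^j)^TC_\omega^j$. For real $\omega$ they are nonnegative, and Laplace inversion gives
$$\Phi_j(\omega)=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,u=1}\frac{e^u}u\prod_{l=1}^n(1+2u\lambda_l)^{-1/2}\,du.\tag{14}$$
We bend the contour to $u(\tau)=1-|\tau|/\sqrt n+\mathrm i\tau$. Let $\zeta=1-\mathrm i\,\mathrm{sign}(\mathrm{Im}\,u)/\sqrt n$. On and between the two contours, $\mathrm{Re}(\zeta u)\ge1$, so
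$$\mathrm{Re}\big(\zeta(1+2ut)\big)\ge1+2t\qquad\text{for all }t\ge0.\tag{15}$$
The product in (14) is therefore holomorphic there and has modulus at most $(1+1/n)^{n/4}$. Horizontal segments joining the contours at height $\tau$ contribute $O(1/|\tau|)$, so the deformation is valid. Restricting the new contour to $|\tau|\le\sqrt n\,\ell$ changes the integral by $O(e^{-\ell})$. Call the restricted integral $\tilde\Phi_j$. On its contour, $|u|\le U:=2\sqrt n\,\ell$.

Now let $\omega$ be complex and within $\varrho_j$ of $\Omega$. Apply Lemmas D.1 and D.2 with $\sigma=\sigma_j$, for which $\sigma^{2N}=\varepsilon^2/n$. If $c_0$ is small enough, each eigenvalue $\lambda$ of $M(\omega)$ satisfies $|\lambda-t|\le(t+1/n)/(2U)$ for some $t\ge0$. By (15),
$$\mathrm{Re}\big(\zeta(1+2u\lambda)\big)\ge1+2t-\sqrt2\,(t+1/n)\ge1-2/n.$$
So the spectrum of $I+2uM(\omega)$ avoids $(-\infty,0]$. The product in (14) equals $\exp(-\frac12\operatorname{tr}\mathrm{Log}(I+2uM(\omega)))$ and is thus holomorphic in $\omega$. Its modulus is at most $(1-2/n)^{-n/2}(1+1/n)^{n/4}=O(1)$.

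It follows that $\tilde\Phi_j$ is holomorphic and $O(\ell)$ within distance $\varrho_j$ of $\Omega$. On any subinterval of $\Omega$ of length at most $\varrho_j$, its Taylor polynomial of degree $O(\ell)$ about the midpoint has error at most $1/T$.

**The partition.** Cut $\Omega$ at the points $1+i\varrho_j$ for $1\le j<K$ and $1\le i\le\lceil3\sigma_j/\varrho_j\rceil$. There are $O(K^3\sqrt{n\kappa}\,\ell)$ of them. On every resulting interval and for every $j$, one of the two preceding estimates applies. Summing them in (13) proves the lemma. ∎

### D.3 Proof of Theorem 3.1

We have $d=O(K^3\sqrt{n\kappa}\,\ell^2)$, so it suffices to prove the bound $O(K\sqrt{dT\ell})$. If $d>T$, this follows from the trivial bound $KT$. Otherwise $\log|\mathcal G|=O(\ell)$ and $\alpha\ge1/T$. The trivial bound again suffices if $\alpha d>\frac12$, so assume $\alpha d\le\frac12$.

By Lemma 3.1, $f_{A_t}/K=\langle\phi,\vartheta_t\rangle+e_t$ for some vector $\vartheta_t$, with $|e_t|=O(1/T)$. By Markov's polynomial inequality, restricting the comparator to $\mathcal G$ changes the regret by $O(K)$.

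Since $V(p_t)\succeq\alpha d\,V(\pi)$, we have $\phi^TV(p_t)^{-1}\phi\le1/\alpha$ on $\mathcal G$, and so $\alpha|\hat f_t|\le1$. The usual potential argument, using $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives for each $\omega\in\mathcal G$
$$\sum_t\big(\langle q_t,\hat f_t\rangle-\hat f_t(\omega)\big)\le\frac{\log|\mathcal G|}\alpha+\alpha\sum_t\langle q_t,\hat f_t^{\,2}\rangle.$$
Conditionally on the past, and because $q_t\le2p_t$,
$$\mathbb E\langle q_t,\hat f_t^{\,2}\rangle\le\sum_\omega q_t(\omega)\,\phi(\omega)^TV(p_t)^{-1}\phi(\omega)\le2d.$$
By the Cauchy–Schwarz inequality, the conditional bias satisfies
$$\big|\mathbb E\hat f_t(\omega)-\langle\phi(\omega),\vartheta_t\rangle\big|=\big|\mathbb E\,\phi(\omega)^TV(p_t)^{-1}\phi(\omega_t)\,e_t(\omega_t)\big|=O\Big(\frac1{T\sqrt\alpha}\Big)=O(T^{-1/2}).$$
Finally, sampling from $p_t$ instead of $q_t$ adds at most $\alpha d$ to the normalized cost of each round. Altogether,
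$$\mathrm{Regret}/K\le\frac{\log|\mathcal G|}\alpha+3\alpha dT+O(\sqrt T)=O(\sqrt{dT\ell}).\qquad∎$$

### D.4 Rebounds disappear at high precision

The following sufficient condition is conservative, but it shows that Assumption 2.1 excludes no matrix outright.

**Lemma D.3.** Let $\omega\in\Omega$, $\rho=\rho(C_\omega)$ and $B=2T\sqrt{\kappa R}$. If $\log\frac1\varepsilon\ge\frac{3\kappa\log B}{1-\rho}$, then the condition of Assumption 2.1 holds for $A$ at $\omega$.

*Proof.* If $\rho=0$ then $C_\omega=0$, so assume $\rho>0$. Let $H=Y^TY\succeq0$ have top unit eigenvector $v$. Put $x_j=H^jA^{-1/2}b$, so that the residual is $r_j=A^{1/2}x_j$. With probability at least $1-1/T$, the component of $b$ along $A^{-1/2}v$ has length at least $1/(2T)$. On this event,
$$\|x_j\|\ge\rho^j\|x_0\|/B\qquad\text{and}\qquad\|r_j\|\ge\rho^j/B.$$
The ratios $\|x_{j+1}\|/\|x_j\|$ are nondecreasing, so for $j\ge1$ they are at least $\rho B^{-1/j}$. Since $(\rho I-H)^2\preceq\rho^2I-H^2$,
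$$\|(\rho I-H)x_j\|^2\le\rho^2\,\frac{2\log B}j\,\|x_j\|^2.$$
Now $r_{j+1}=\rho r_j-A^{1/2}(\rho I-H)x_j$, so
$$\|r_{j+1}\|\le\rho\Big(1+\sqrt{2\kappa\log B/j}\Big)\|r_j\|.$$
The residual norms are therefore nonincreasing for $j\ge j_0:=2\kappa\rho^2\log B/(1-\rho)^2$. Because $\rho\log(1/\rho)\le1-\rho$, the hypothesis gives $\varepsilon<\rho^{j_0}/B$. So the solver cannot stop before iteration $j_0$. ∎
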